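\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{geometry}
\newenvironment{proofsketch}{\par\medskip\noindent\emph{Proof sketch.}\ }{\par\medskip}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Masks determine the attainable robustness of image classifiers in every
monotone threat model, up to polylogarithmic factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Masks determine attainable robustness}
\institute{}
\maketitle

\begin{abstract}
Limits on adversarial robustness are usually proved for one kind of
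perturbation at a time, most often a $p$-norm ball. We give a single criterion
for all \emph{monotone} threat models, those in which a permitted change stays
permitted when its entries are shrunk or have their signs reversed. To each
model we assign a number $\kappa$, which measures how cheaply a permitted change
can be covered by masks that are small and have short descriptions. Let images
have $N$ channel values, of any bit depth, and count them uniformly. For every
classifier and all but one of its classes, $O(\log^{7/2}N/\kappa)$ permitted
changes suffice to relabel $99\%$ of the class. Conversely, some classifier has
two large classes that are $99\%$ robust to $\Omega(1/\kappa)$ changes. As an
application, the most robust classifier of $n$-by-$n$ images withstands
$n^{1/6+o(1)}$ strokes, where a stroke rewrites the pixels on a graph of slope
at most $2$ over either axis.
\end{abstract}

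\section{Introduction}

Neural image classifiers can be fooled by perturbations of small norm
\cite{szegedy}, and also by patches, scratches and doodles
\cite{patch,scratch,doodle,stroke}. Part of this fragility is shared by all
classifiers. Dai and Gifford \cite{dg} showed that, in every class but one, most
$n$-by-$n$ images can be relabelled by changing $O(n)$ pixels, and that
thresholding the total brightness attains this order. They read their bound as a
statement about line drawings. A norm does not see the shape of a perturbation,
however, and this raises a more general question: against which families of
perturbations can \emph{some} classifier be robust?

Here we answer this question, up to a polylogarithmic factor, for every monotone
threat model. As in \cite{dg}, images are counted uniformly and classes may be
arbitrarily small. We define the \emph{masking cost} $\kappa$ of a threat model
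by a covering problem that does not mention classifiers. We prove that
$O(\log^{7/2}N/\kappa)$ permitted changes relabel most images in all but one
class of any classifier, where $N$ is the number of channel values. The implied
constant depends on neither the threat model nor the bit depth.

In the other direction, we use the masks to build a classifier that withstands
$\Omega(1/\kappa)$ changes. Thus one construction is nearly optimal for all
monotone threat models. We show that a gap of order $\sqrt{\log N}$ between the
two bounds is unavoidable. We then evaluate the criterion for strokes of bounded
slope, where the answer at full contrast is $n^{1/6+o(1)}$.

The upper bound assumes nothing about how the classifier works, so we also
discuss what it says about human observers and about the design of defenses.

\subsection{Related work}

Concentration of measure limits the robustness of arbitrary classifiers
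\cite{fawzi,curse,shafahi,dg}. These arguments start from a known concentration
inequality for the metric at hand. When the class distributions are fixed,
optimal transport gives the best robust accuracy in a general threat model
\cite{bhagoji}. Our question is which threat models admit any robust class at
all, and this amounts to deciding which metrics have concentration.

The closest mathematical results are sufficient conditions for concentration in
product spaces. Talagrand's inequality \cite{talagrand} handles all weighted
Hamming distances at once. Schneider and Solecki \cite{ss} treat distances given
by weighted coverings and by submeasures of the set of changed coordinates. Alon,
Boppana and Spencer \cite{abs} relate isoperimetry in graph powers to the largest
variance of a Lipschitz function, which is the quantity we bound. We know of no
earlier combinatorial condition that is both necessary and sufficient, up to
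polylogarithmic factors, in our generality. The form of the result resembles the
Kahn--Kalai conjecture proved by Park and Pham \cite{pp}: up to logarithms, the
only obstruction is one that a union bound can certify.

Covering every possible patch by a mask is the basis of several certified
defenses \cite{minority,cleanser}. Our robust classifier combines that idea with
the notion of resilience from robust statistics \cite{resilience}. The main new
step is the converse, which extracts masks from an arbitrary robust classifier.
It borrows the use of random restrictions to move variance to the linear level
\cite{odonnell,eklm}, the restriction of a polynomial to a line \cite{ns}, and
the indexing of sets by short fingerprints from the container method
\cite{bms,st}. Our analysis of strokes uses entropy splitting \cite{cklms}, and
hides a signal on a random path in the spirit of \cite{maze}.

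Section~\ref{sec:results} gives the definitions and results,
Section~\ref{sec:human} interprets them, and Section~\ref{sec:conclusion}
concludes. Complete proofs are in Appendix~\ref{app}.

\section{Results}\label{sec:results}

We first bound the robustness of every classifier in terms of the masking cost.
We then show that the bound is nearly attained, and evaluate it in examples. The
letters $c$ and $C$ denote positive absolute constants.

\subsection{Preliminaries}

An $n$-by-$n$ image with $h$ channels has $N=n^2h$ \emph{entries}, which we index
by a set $V$. We assume $N\ge2$. At bit depth $b$ each entry takes one of $q=2^b$
levels in $\Omega=\{0,\frac1{q-1},\dots,1\}$, so the image space is $\Omega^V$.
Probabilities over images are uniform. Absolute values and inequalities between
vectors are taken entrywise, and $\|\cdot\|$ is the Euclidean norm.

\subsubsection{Classifiers and Classes}

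A classifier is any function from $\Omega^V$ to a finite set of labels, and its
classes are the preimages of the labels. Following \cite{dg}, we call a class
\emph{interesting} if it is nonempty and holds at most half of all images. At
most one nonempty class of a classifier fails to be interesting.

\subsubsection{Threat Models and Robustness}

\begin{definition}
A \emph{monotone threat model} is a set $\T\subseteq\Omega^V$ of amplitude
patterns. A \emph{move} replaces an image $x$ by any image $y$ such that
$|x-y|\le a$ for some $a\in\T$. We write $\dist(x,y)$ for the least number of
moves that lead from $x$ to $y$.
\end{definition}

Every $p$-norm ball is a monotone threat model. So is every family of regions
that the adversary may rewrite, with or without a limit on contrast, and so is
every union of such models. We assume throughout that
$\bar a_i=\max_{a\in\T}a_i$ is positive for every entry $i$. Otherwise a
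classifier that reads only entry $i$ can never be fooled.

\begin{definition}
A class $A$ is \emph{$r$-robust to $k$ moves} if at least $r|A|$ of its images
cannot be taken out of $A$ by $k$ moves. The \emph{fooling number} $K(\T)$ is the
least $k$ such that no interesting class of any classifier is $\frac12$-robust to
$k$ moves.
\end{definition}

\subsubsection{Masks and Masking Cost}

\begin{definition}
A \emph{mask system} consists of a probability vector $m$ on $V$, a family $\B$
of subsets of $V$ called \emph{masks}, and \emph{description lengths}
$\ell(B)\ge1$ with $\sum_{B\in\B}e^{-\ell(B)}\le1$. The cost of a vector $a\ge0$
is
\begin{equation}\label{eq:cost}
\cost(a)=\min_{\Sc\subseteq\B}\Big(\sum_{B\in\Sc}\sqrt{m(B)\,\ell(B)}
+\sum_{i\notin\bigcup\Sc}\sqrt{m_i}\,a_i\Big).
\end{equation}
The \emph{masking cost} $\kappa(\T)$ is the infimum of $\max_{a\in\T}\cost(a)$
over all mask systems.
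\end{definition}

The vector $m$ says how much attention each entry receives. A change is paid for
either entry by entry, or by hiding it under masks. A mask is cheap when it
receives little attention and has a short description.

The cost is monotone and subadditive in $a$. It satisfies
$\cost(a)\ge\sqrt{m_i}\,a_i$ for every entry $i$, and
$\cost(\one_S)\ge\sqrt{m(S)}$ for every set $S$. Putting all of $m$ on one entry
and using no masks gives the middle inequality in
\begin{equation}\label{eq:single}
0<\kappa(\T)\le\min_i\bar a_i\le1 .
\end{equation}

\subsection{Universal upper bound on robustness in a monotone threat model}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. For every monotone
threat model $\T$, every classifier and every $r\in(0,1)$, no interesting class
is $r$-robust to $k$ moves if
\[
k\ \ge\ C\,\ln(2/r)\,\frac{(\ln N)^{7/2}}{\kappa(\T)} .
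\]
\end{theorem}

\begin{proofsketch}
A robust class yields a function of large variance that changes by at most $1$ in
a move. After fixing some entries and averaging over the others, we obtain a
multilinear polynomial $F$ with a large gradient $\gamma$ at the origin. We let
$m$ be proportional to the squares of the entries of $\gamma$.

Along a permitted direction $v$ the polynomial barely changes. If
$\ip{\gamma}{v}$ is large, the nonlinear terms of $F$ must therefore be large in
direction $v$ as well. This can happen only if $v$ is concentrated on one of a
short list of sets, which we read off from the coefficients of $F$. These sets
are the masks. Duality for the set cover problem then gives a cheap cover of each
pattern in $\T$. See Appendix~\ref{app:upper}.\qed
\end{proofsketch}

\subsubsection{One construction is nearly optimal for every monotone threat model}

Fix a mask system, let $w_i=\sqrt{m_i}$, and for $E\subseteq V$ put
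\[
W_E(x)=\sum_{i\in E}w_i\big(x_i-\tfrac12\big),\qquad W=W_V .
\]
For $\Sc\subseteq\B$ write $\ell(\Sc)=\sum_{B\in\Sc}\ell(B)$. Given $t\ge1$, call
an image $x$ \emph{typical} if for all $\Sc,\Sc'\subseteq\B$ the set
$E=\bigcup\Sc\setminus\bigcup\Sc'$ satisfies
\begin{equation}\label{eq:typical}
|W_E(x)|\le t\sqrt{m(E)\,\big(\ell(\Sc)+\ell(\Sc')\big)} .
\end{equation}
Algorithm~\ref{alg} trusts the weighted sum on typical images only, and extends
it from them to all other images.

\begin{algorithm}
\SetKwInOut{Input}{Input}
\Input{An image $x$. The mask system, $t$ and a threshold $\theta$ are fixed.}
\KwResult{A label in $\{0,1\}$}
$\widetilde W(x)\gets\min\{W(y)+4t\cost(|x-y|):\ y\text{ is typical}\}$\;
\eIf{$\widetilde W(x)>\theta$}{\Return 1\;}{\Return 0\;}
\caption{Masked Weighted Sum}\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:lower}
For every monotone threat model $\T$ and every $\delta\in(0,1)$, the parameters
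of Algorithm~\ref{alg} can be chosen so that:
\begin{enumerate}
\item Each of its two classes holds at least $1/50$ of all images.
\item Both classes are $(1-\delta)$-robust to $k$ moves whenever
$k\le\delta\big/\big(8000\,\kappa(\T)\sqrt{\ln(1500/\delta)}\big)$.
\item It agrees with the linear classifier $\one[W>\theta]$ on at least a
$1-\delta$ fraction of all images.
\end{enumerate}
\end{theorem}

\begin{proofsketch}
A union bound shows that most images are typical. If two typical images differ
only under a few cheap masks, then their weighted sums are close, because the
masked entries contribute little to either sum. See
Appendix~\ref{app:lower}.\qed
\end{proofsketch}

The smaller of the two classes is interesting, so Theorems~\ref{thm:upper}
and~\ref{thm:lower} combine into the following characterization.

\begin{corollary}\label{cor}
For every monotone threat model $\T$, at every bit depth,
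\[
\frac{c}{\kappa(\T)}\ <\ K(\T)\ \le\ \frac{C(\ln N)^{7/2}}{\kappa(\T)} .
\]
\end{corollary}

The corollary also applies when perturbations are measured by a size, which may
be any monotone subadditive function of $|x-y|$. Let $\T$ be the ball of radius
$s$, so that $k$ moves have size at most $ks$. If $\kappa(\T)\le c$, some
interesting class is $\frac12$-robust to perturbations of size $s$. Otherwise
none is $\frac12$-robust to perturbations of size $(C/c)\,s(\ln N)^{7/2}$.

The exponent $7/2$ in the corollary cannot be replaced by anything below $1/2$.

\begin{proposition}\label{prop:gap}
Let $h=b=1$, and let a move rewrite either one row or any $\lfloor\sqrt n\rfloor$
pixels. Then $K(\T)\ge c\sqrt{\ln N}/\kappa(\T)$ for all large $n$.
\end{proposition}

The proof is in Appendix~\ref{app:gap}.

\subsubsection{Strokes of bounded slope have fooling exponent one sixth}

Call a set of pixels a \emph{horizontal stroke} if the vertical distance between
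any two of them is at most twice their horizontal distance. Equivalently, the set
lies on the graph of a $2$-Lipschitz function. \emph{Vertical strokes} are
defined by exchanging the axes. For a contrast
$\varepsilon\in\Omega\setminus\{0\}$, let $\T_\varepsilon$ be the model in which
a move changes the entries on one stroke, of either kind, by at most
$\varepsilon$ each.

\begin{theorem}\label{thm:strokes}
For fixed $h$, uniformly in $b$ and $\varepsilon$,
\[
K(\T_\varepsilon)=\max\Big\{\frac1\varepsilon,\ \Big(\frac{\sqrt n}{\varepsilon}\Big)^{1/3}\Big\}
\cdot e^{\pm O(\sqrt{\ln n})} .
\]
In particular $K(\T_1)=n^{1/6+o(1)}$.
\end{theorem}

\begin{proofsketch}
Take $\varepsilon=1$. The defender attends to about $n^{1/3}$ well separated
horizontal segments, each of length about $n^{2/3}$. A horizontal stroke meets
one segment, which can be masked. A vertical stroke meets each segment at most
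once, and is paid for entry by entry. To show that no mask system does much
better, we grow a random stroke from coarse to fine scales, adapted to the
vector $m$. See Appendix~\ref{app:strokes}.\qed
\end{proofsketch}

The masks are essential in this example. On most images, a single stroke along
one segment can move the plain weighted sum $W$ by an order of $n^{1/6}$
standard deviations.

\subsection{Summary of bounds for common threat models}

Suppose that a move rewrites one of $M$ regions, each holding at most an $\alpha$
fraction of the entries, and that some $M'$ of the regions cover the image. Then
\[
1/\sqrt{M'}\ \le\ \kappa(\T)\ \le\ \sqrt{\alpha\ln(eM)} .
\]
For the upper bound, take $m$ uniform and use the regions as masks. For the lower
bound, note that some region has mass at least $1/M'$. Together with
Corollary~\ref{cor}, this gives the first three rows of Table~\ref{tab}. The
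first row recovers the $L^0$ bounds of \cite{dg} up to logarithms.

\begin{table}[t]
\caption{The number of moves needed to fool every classifier, for fixed $h$. The
first three rows hold up to powers of $\ln n$, and the last two up to a factor
$e^{O(\sqrt{\ln n})}$.}\label{tab}
\centering
\begin{tabular}{l@{\qquad}l}
\toprule
One move changes & Fooling number\\
\midrule
One entry & $n$\\
An $s$-by-$s$ patch & $n/s$\\
A straight segment between two pixels & $n^{1/2}$\\
A stroke, at contrast $\varepsilon\ge n^{-1/4}$ & $n^{1/6}\varepsilon^{-1/3}$\\
A stroke, at contrast $\varepsilon\le n^{-1/4}$ & $1/\varepsilon$\\
\bottomrule
\end{tabular}
\end{table}

\section{The masking cost also limits human classification}\label{sec:human}

Dai and Gifford turn a human observer into a classifier by recording the label
first given to each image. If at least half of all images are left unlabelled,
then the labelled images form an interesting class, and its images are mostly
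within $O(n)$ pixel changes of an unlabelled one. They propose line drawings as
an interpretation of these changes.

Theorem~\ref{thm:strokes} gives a statement in which the changes do lie on
curves. For any such observer, $99\%$ of the labelled images lose their label
after the pixels on $n^{1/6+o(1)}$ strokes are suitably rewritten. The new values
depend on the image and may vary along a stroke. The theorem also shows where
this style of explanation ends. If a handful of these strokes is enough for a
human, that is a property of human vision in particular, since at high
resolution there are classifiers for which it is not enough.

For computer vision, Corollary~\ref{cor} offers a test that can be applied to a
threat model before any system is trained. A large masking cost rules out every
defense. A small masking cost comes with a defense, which checks partial sums
over a fixed family of masks. In the setting studied here, no other mechanism can
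improve on this one by more than a polylogarithmic factor.

This conclusion concerns the best robustness over all classification tasks. It
does not say that a prescribed task can be solved robustly. It also weights all
images of a class equally, which a data set need not do. We make no claim that
the attack or the defense is computationally efficient.

\section{Conclusion}\label{sec:conclusion}

For uniformly counted images and any monotone threat model, the attainable
robustness is the reciprocal of the masking cost, up to a factor
$O(\log^{7/2}N)$. It is nearly attained by a classifier that agrees with a linear
one on most images.

The best exponent of the logarithm lies between $1/2$ and $7/2$, and we have not
determined it. We also leave open threat models that are not monotone, such as
low rank perturbations, and distributions with strongly dependent pixels.

\appendix
\section{Proofs of Statements}\label{app}

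\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Call $f:\Omega^V\to\mathbb R$ \emph{Lipschitz} if no move changes it by more than
$1$. Most of the work goes into the following bound.

\begin{theorem}\label{thm:var}
Every Lipschitz function has standard deviation at most
$C(\ln N)^{7/2}/\kappa(\T)$.
\end{theorem}

Fix a Lipschitz function $f$ with standard deviation $\sigma>0$, and let
$J=\lceil\log_2N\rceil$. We will construct a mask system from $f$. We use two
classical facts.

\begin{itemize}
\item \emph{Bernstein's inequality.} A real polynomial $P$ of degree at most $J$
satisfies $|P'(0)|\le J\max_{[-1,1]}|P|$.
\item \emph{Greedy set cover} \cite{chvatal}. Let a set $S$ of at most $N$
elements be covered by a finite family of sets with positive prices. Then there
are numbers $y_i\ge0$, $i\in S$, whose sum over each member of the family is at
most its price, and a subfamily covering $S$ whose total price is at most
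$(1+\ln N)\sum_iy_i$.
\end{itemize}

\subsubsection{A polynomial with a large gradient}

\begin{lemma}\label{lem:poly}
There is a multilinear polynomial
$F(v)=\sum_{U\subseteq V}\hat F(U)\prod_{i\in U}v_i$ such that:
\begin{enumerate}
\item The vector $\gamma=\nabla F(0)$ is nonnegative, and
$\|\gamma\|^2\ge\sigma^2/(48(J+1))$.
\item If $|v|\le a$ for some $a\in\T$, then $|F(v)-F(0)|\le1$.
\item For all $a\in\T$ and $i\in V$, we have
$a_i^2\sum_{U\ni i}\hat F(U)^2\le1$. In particular $a_i\gamma_i\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f=\sum_Uf_U$ be the orthogonal decomposition of $f$
\cite[Chapter 8]{odonnell}, so that $\E[f\mid x_S]=\sum_{U\subseteq S}f_U$ for
every $S\subseteq V$. For $R\subseteq V$, $z\in\Omega^{V\setminus R}$ and
$i\in R$, put $g_i(s)=\E[f\mid x_{V\setminus R}=z,\ x_i=s]$. By orthogonality,
\[
\E_z\sum_{i\in R}\Var g_i=\sum_{U:\,|U\cap R|=1}\E f_U^2 .
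\]
Choose $p$ uniformly from $\{1,\frac12,\dots,2^{-J}\}$, and then put each entry
in $R$ independently with probability $p$. If $|U|=u\ge1$, one of these values of
$p$ lies in $(\frac1{2u},\frac1u]$. For that value,
$\Pr(|U\cap R|=1)=up(1-p)^{u-1}\ge\frac1{2e}>\frac16$. We can therefore fix $R$
and $z$ with
\[
\sum_{i\in R}\Var g_i\ge\frac{\sigma^2}{6(J+1)} .
\]

Choose levels $s_i,s_i'\in\Omega$ for $i\in R$. For $v\in[-1,1]^V$, let $F(v)$ be
the mean of $f$ when $x_{V\setminus R}=z$ and the entries $i\in R$ are
independent with laws
\[
\nu_i^{v}=\tfrac12\,\mathrm{Unif}(\Omega)
+\tfrac{1+v_i}4\,\delta_{s_i}+\tfrac{1-v_i}4\,\delta_{s_i'} .
\]
The function $F$ is multilinear and does not depend on $v_i$ for $i\notin R$. For
$i\in R$, the derivative $\partial_iF(v)$ is one quarter of the difference
between the means of $f$ with $x_i=s_i$ and with $x_i=s_i'$.

Suppose that all the $s_i$ and $s_i'$ are independent and uniform. The average of
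each $\nu_j^0$ is then uniform, so the mean of $\partial_iF(0)$ given $s_i,s_i'$
is $(g_i(s_i)-g_i(s_i'))/4$. By Jensen's inequality,
$\E(\partial_iF(0))^2\ge\Var g_i/8$. Some choice of the levels thus gives the
norm bound in (1). Exchanging $s_i$ with $s_i'$ reverses the sign of $\gamma_i$
alone, so we may take $\gamma\ge0$.

For (2), fix $i\in R$ and write $a_i=j/(q-1)$ with $j$ an integer. The
distribution functions of $\nu_i^v$ and $\nu_i^0$ differ by at most
$|v_i|/4\le j/(2q)$. Both laws give every level mass at least $1/(2q)$. Hence
either distribution function, evaluated $j$ levels higher, dominates the other.
The quantile coupling therefore keeps the two samples within $j$ levels of each
other, which is a distance of $a_i$. Coupling all entries independently in this
way gives two images that are one move apart. This proves (2).

For (3), assume $a_i>0$. Entry $i$ can be set to any level in
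$\lceil1/a_i\rceil\le2/a_i$ moves, so $a_i|\partial_iF|\le1$ on $[-1,1]^V$. Now
apply Parseval's identity to $\partial_iF$ on $\{-1,1\}^V$.\qed
\end{proof}

\subsubsection{Controlling the nonlinear terms by a few linear tests}

Let $F_d$ denote the homogeneous part of $F$ of degree $d$.

\begin{lemma}\label{lem:tests}
There are sets $\U_1,\dots,\U_{N-1}$ of nonnegative unit vectors, with
$|\U_j|\le N^{j+1}$, that have the following property. Suppose that
$0\le v\le a$ for some $a\in\T$, and that $\ip uv\le\sqrt j$ for all $j$ and all
$u\in\U_j$. Then $|F_d(v)|\le N$ for every $d\ge1$.
\end{lemma}

\begin{proof}
Fix $d\le N$. For a word $\tau=(i_1,\dots,i_d)\in V^d$, let
$c_\tau=|\hat F(\{i_1,\dots,i_d\})|$ if its letters are distinct, and let
$c_\tau=0$ otherwise. For shorter nonempty words define recursively
$c_\tau=(\sum_{i\in V}c_{\tau i}^2)^{1/2}$. If $\tau$ has length $j<d$ and
$c_\tau>0$, then $u^\tau=(c_{\tau i}/c_\tau)_{i\in V}$ is a nonnegative unit
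vector, and we put it in $\U_j$. Over all $d$, this puts at most $N\cdot N^j$
vectors in $\U_j$.

Let $v$ be as in the statement. Write $v_\tau$ for the product of the entries of
$v$ along $\tau$, and let $M_j=\sum_{\tau\in V^j}c_\tau v_\tau$. For $j<d$,
\[
M_{j+1}=\sum_{\tau\in V^j:\,c_\tau>0}c_\tau v_\tau\ip{u^\tau}{v}\le\sqrt j\,M_j .
\]
For a single letter we have $c_i^2=(d-1)!\sum_{U\ni i,\,|U|=d}\hat F(U)^2$, so
Lemma~\ref{lem:poly}(3) gives $M_1\le N\sqrt{(d-1)!}$. It follows that
$d!\,|F_d(v)|\le M_d\le N\,(d-1)!$.\qed
\end{proof}

\subsubsection{From linear tests to masks}

Let $g$ range over the integers with $\frac1{2N^2}\le2^g\le N$, and let
$G\le3\log_2N+2$ be their number. For $u\in\U_j$, call the nonempty sets among
\[
B_{u,g}=\{i:\ \gamma_i>0,\ 2^g<u_i/\gamma_i\le2^{g+1}\}
\]
\emph{masks of order $j$}. For $a\in\T$, put $S_a=\{i:\gamma_ia_i>1/N\}$.

\begin{lemma}\label{lem:packing}
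Let $a\in\T$, and let $v$ be supported on $S_a$ with $0\le v\le a$. Suppose that
$\sum_{i\in B}\gamma_iv_i\le\sqrt j\,\|\gamma\one_B\|$ for every $j$ and every
mask $B$ of order $j$. Then $\ip\gamma v\le12J\sqrt G$.
\end{lemma}

\begin{proof}
Let $u\in\U_j$. The entries with $u_i\le1/N$ or $a_i\le1/N$ contribute at most
$1$ in total to $\ip uv$. Every other entry of $S_a$ has $1/N<\gamma_i<N$, by the
definition of $S_a$ and Lemma~\ref{lem:poly}(3). It then has
$N^{-2}<u_i/\gamma_i<N$, and so lies in some $B_{u,g}$. These sets are disjoint,
and $2^g\gamma_i<u_i$ on $B_{u,g}$. By the Cauchy--Schwarz inequality,
\[
\ip uv\le1+\sum_g2^{g+1}\sqrt j\,\|\gamma\one_{B_{u,g}}\|
\le1+2\sqrt j\sum_g\|u\one_{B_{u,g}}\|\le3\sqrt{jG} .
\]
Thus Lemma~\ref{lem:tests} applies to $v/(3\sqrt G)$. For $v'=v/(6\sqrt G)$ it
gives $|F_d(v')|\le N2^{-d}$.

By Lemma~\ref{lem:poly}(2), the polynomial
$s\mapsto F(sv')-F(0)=\sum_{d\ge1}F_d(v')s^d$ is bounded by $1$ in absolute value
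on $[-1,1]$. Its terms of degree above $J$ contribute at most $N2^{-J}\le1$
there. Its truncation to degree $J$ is therefore bounded by $2$, and Bernstein's
inequality gives $\ip\gamma{v'}=F_1(v')\le2J$.\qed
\end{proof}

\subsubsection{Proving Theorem~\ref{thm:var}}

Let $m_i=\gamma_i^2/\|\gamma\|^2$. Give the masks of order $j$ the description
length $\ell_j=\ln(2^jN^{j+1}G)$, using the least order if a set occurs more than
once. There are at most $N^{j+1}G$ masks of order $j$, so this is a mask system.
Note that $1\le\ell_j\le Cj\ln N$.

Fix $a\in\T$. Consider covering $S_a$ by masks and singletons, where a mask $B$
of order $j$ has price $\sqrt j\,\|\gamma\one_B\|$ and a singleton
$\{i\}\subseteq S_a$ has price $\gamma_ia_i$. Let $y$ be the vector supplied by
greedy set cover. Put $v_i=y_i/\gamma_i$ on $S_a$ and $v_i=0$ elsewhere. The
constraints on $y$ are exactly the hypotheses of Lemma~\ref{lem:packing}. So
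$S_a$ has a cover of total price at most
\[
(1+\ln N)\cdot12J\sqrt G\le C(\ln N)^{5/2} .
\]
Use the masks of this cover in \eqref{eq:cost}. Each mask or singleton of the
cover contributes at most $C\sqrt{\ln N}/\|\gamma\|$ times its price. The entries
outside $S_a$ contribute at most $1/\|\gamma\|$ in total. Therefore
$\cost(a)\le C(\ln N)^3/\|\gamma\|$.

The mask system does not depend on $a$, so
$\kappa(\T)\le C(\ln N)^3/\|\gamma\|$. By Lemma~\ref{lem:poly}(1), the right hand
side is at most $C(\ln N)^{7/2}/\sigma$.\qed

\subsubsection{Proving Theorem~\ref{thm:upper}}

Let $\sigma_*$ be the bound in Theorem~\ref{thm:var}, and let
$k_0=5\sigma_*+2/\kappa(\T)$. A stopping argument lets us treat sets of any size.

\begin{lemma}\label{lem:peel}
Let $A\subseteq\Omega^V$ hold at most half of all images. Then at most $|A|/4$ of
its images are at distance more than $k_0$ from its complement.
\end{lemma}

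\begin{proof}
First let $D$ be a set with $\Pr(D)\ge\frac12$. The function $\dist(\cdot,D)$ is
Lipschitz and vanishes on $D$, so its mean is at most $\sqrt2\sigma_*$.
Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\Pr(\dist(x,D)>5\sigma_*)\le1/9 .
\end{equation}

Order the entries, and let $p_j(x)=\Pr(A\mid x_1,\dots,x_j)$. We have
$p_0\le\frac12$, and $p_N=1$ on $A$. Partition $A$ according to the first $j$
with $p_j>\frac12$ and the prefix $(x_1,\dots,x_j)$. Fix one part. Since
$p_{j-1}\le\frac12$, there is a level $s$ for which
\[
D=\{y:\ (x_1,\dots,x_{j-1},s,y_{j+1},\dots,y_N)\notin A\}
\]
has probability at least $\frac12$.

Membership in $D$ depends only on the entries after $j$. A move remains a move
when it is restricted to those entries, so the distance to $D$ also depends only
on them. Our part contains more than half of the images with the given prefix. By
\eqref{eq:cheb}, at least $7/9$ of the part can be brought into $D$ by at most
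$5\sigma_*$ moves that leave the prefix alone. By \eqref{eq:single}, setting
entry $j$ to $s$ takes at most $2/\kappa(\T)$ further moves. The resulting image
is outside $A$.\qed
\end{proof}

Now let $A$ be an interesting class, and let $A_j$ be the set of images at
distance more than $jk_0$ from its complement. Then $A_0=A$. By the triangle
inequality, every image of $A_{j+1}$ is at distance more than $k_0$ from the
complement of $A_j$. Lemma~\ref{lem:peel} gives $|A_j|\le4^{-j}|A|$. Taking
$j=\lceil\log_4(2/r)\rceil$ proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write $\kappa=\kappa(\T)$. Fix a mask system in which every $a\in\T$ has cost at
most $2\kappa$, and let $t=\sqrt{\ln(1500/\delta)}$.

\subsubsection{Properties of typical images}

\begin{lemma}\label{lem:typical}
At most a $\delta/100$ fraction of all images are not typical.
\end{lemma}

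\begin{proof}
Condition \eqref{eq:typical} is trivial if $\Sc$ is empty. Otherwise
$l=\ell(\Sc)+\ell(\Sc')\ge1$, and by Hoeffding's inequality the condition fails
with probability at most $2e^{-2t^2l}\le2e^{-t^2}e^{-l}$. We have
$\sum_{\Sc\subseteq\B}e^{-\ell(\Sc)}=\prod_{B\in\B}(1+e^{-\ell(B)})\le e$. The
total failure probability is therefore at most
$2e^2e^{-t^2}\le\delta/100$.\qed
\end{proof}

\begin{lemma}\label{lem:close}
If $x$ and $y$ are typical, then $|W(x)-W(y)|\le4t\cost(|x-y|)$.
\end{lemma}

\begin{proof}
Let $\Sc$ attain the minimum in \eqref{eq:cost} for $a=|x-y|$. Masks of mass zero
can be dropped from $\Sc$. For integers $g\ge0$, let
\[
\Sc_g=\{B\in\Sc:\ 2^g\le\sqrt{\ell(B)/m(B)}<2^{g+1}\},\qquad
c_g=\sum_{B\in\Sc_g}\sqrt{m(B)\ell(B)} .
\]
Then $m(\bigcup\Sc_g)\le2^{-g}c_g$ and $\ell(\Sc_g)\le2^{g+1}c_g$. Let $E_g$ be
the set of entries covered by $\Sc_g$ and by no $\Sc_j$ with $j<g$. These sets
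partition $E=\bigcup\Sc$. By \eqref{eq:typical} and the Cauchy--Schwarz
inequality,
\[
|W_E(x)|\le\sum_g|W_{E_g}(x)|
\le t\sum_g\Big(2c_g\sum_{j\le g}2^{j-g}c_j\Big)^{1/2}\le2t\sum_gc_g .
\]
The same bound holds for $y$. The entries outside $E$ contribute at most
$\sum_{i\notin E}w_ia_i$ to $|W(x)-W(y)|$. Adding the three bounds proves the
claim.\qed
\end{proof}

\subsubsection{Proving Theorem~\ref{thm:lower}}

By Lemma~\ref{lem:close}, $\widetilde W=W$ on typical images. Together with
Lemma~\ref{lem:typical}, this proves (3) for any $\theta$.

Each $x_i-\frac12$ is symmetric, with variance at least $\frac1{12}$ and kurtosis
at most $3$. Since $\|w\|=1$, the same is true of $W$. The Paley--Zygmund
inequality gives $\Pr(W^2\ge\frac1{24})\ge\frac1{12}$, and hence
$\Pr(W>\frac15)\ge\frac1{24}$. Also $\Pr(W\le0)\ge\frac12$. For every
$\theta\in[0,\frac15]$, both classes therefore have probability at least
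$\frac1{24}-\frac1{100}>\frac1{50}$. This proves (1).

Let $\Delta=\delta/1000$. By averaging over $\theta\in[0,\frac15]$, we can choose
$\theta$ with $\Pr(|W-\theta|\le\Delta)\le10\Delta=\delta/100$. Since the cost is
monotone and subadditive, a move changes $\widetilde W$ by at most $8t\kappa$.
For $k$ as in (2), $k$ moves change it by at most $\Delta$. So every typical
image with $|W-\theta|>\Delta$ keeps its label. The remaining images have
probability at most $\delta/50$, which is at most a $\delta$ fraction of either
class. This proves (2).\qed

\subsection{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

For each row, clip $n^{-1/2}\sum_{i\in\text{row}}(x_i-\frac12)$ to $[-1,1]$, and
let $f$ be the sum of the $n$ results. A move changes $f$ by at most $2$. The
summands are independent, bounded and symmetric, and their common variance has a
positive limit. So $f/\sqrt n$ tends in law to a nondegenerate centered Gaussian.
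The class $\{f>0\}$ is thus interesting and $\frac12$-robust to $c\sqrt n$ moves.
This gives $K(\T)\ge c\sqrt n$.

It remains to show that $\kappa(\T)\ge\eta$ for large $n$, where
$\eta=\frac15\sqrt{\ln n/n}$. Suppose that some mask system gives every pattern
cost at most $\eta$. Then any $\lfloor\sqrt n\rfloor$ pixels have mass at most
$\eta^2$. It follows that fewer than $\lfloor\sqrt n\rfloor$ pixels have
$m_i>1/(n\ln n)$, and that their total mass is at most $\eta^2$. Discard these
pixels. At most $\sqrt n$ masks satisfy both $\ell(B)\le\frac12\ln n$ and
$m(B)\le\eta^2$. Discard their pixels too. The discarded mass is at most
$(1+\sqrt n)\eta^2<\frac12$, so some row retains mass at least $\frac1{2n}$.

Take a family $\Sc$ that attains the cost of this row. Each of its masks has
$m(B)\le\eta^2$, so those that contain a retained pixel have
$\ell(B)>\frac12\ln n$. If they cover retained mass at least $\frac1{4n}$, they
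cost at least $\sqrt{\ln n/(8n)}>\eta$. Otherwise the uncovered retained pixels
of the row have mass at least $\frac1{4n}$. Each of them has
$\sqrt{m_i}\ge m_i\sqrt{n\ln n}$, so together they cost at least
$\frac14\sqrt{\ln n/n}>\eta$. Both cases are contradictions.\qed

\subsection{Proof of Theorem~\ref{thm:strokes}}\label{app:strokes}

Let $\beta=\min\{\varepsilon,(\varepsilon/\sqrt n)^{1/3}\}$. By
Corollary~\ref{cor}, it suffices to show for large $n$ that
\[
\beta\,e^{-O(\sqrt{\ln n})}\le\kappa(\T_\varepsilon)\le C\beta\sqrt{\ln n} .
\]

\subsubsection{A cheap mask system}

If $\varepsilon\le n^{-1/4}$, then $\beta=\varepsilon$ and \eqref{eq:single}
gives the upper bound. Otherwise let $k=\lceil\beta^{-2}\rceil\le\sqrt n+1$ and
$s=\lfloor n/(2k)\rfloor\ge n/(4k)$. Consider the $k$ segments formed by the
first $s$ pixels of the rows $2s,4s,\dots,2ks$. Let $m$ be uniform on one channel
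of these segments, and let the masks be the segments, each with description
length $\ln(ek)$.

A horizontal stroke meets at most one segment, so it costs at most
$\sqrt{\ln(ek)/k}\le C\beta\sqrt{\ln n}$. A vertical stroke has at most one pixel
in each segment, so it costs at most
$\varepsilon k/\sqrt{ks}\le2\varepsilon k/\sqrt n\le4\beta$.

\subsubsection{Random strokes at one scale}

The first half of the next proof is the entropy splitting argument of
\cite{cklms}.

\begin{lemma}\label{lem:split}
Let $\pi$ be a probability vector on the cells of a $\lambda$-by-$\lambda$ grid.
There are random subsets $X$ and $X'$ of its support such that:
\begin{enumerate}
\item Any two cells of $X$ have horizontal distance at least $3$, and vertical
distance at most their horizontal distance. The same holds for $X'$ with the axes
exchanged.
\item The probabilities $p_z=\Pr(z\in X)$ and $p_z'=\Pr(z\in X')$ satisfy
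$p_zp_z'\ge\pi_z/36$ and $\min(p_z,p_z')\ge\frac16\sqrt{\pi_z/\lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Partially order the support by $z\preceq z'$ if $z_1'-z_1\ge|z_2'-z_2|$. Choose a
random chain whose inclusion probabilities $\phi_z$ maximize
$\sum_z\pi_z\ln\phi_z$, and put $\psi_z=\pi_z/\phi_z$. First order optimality
gives $\sum_{z\in\Gamma}\psi_z\le1$ for every chain $\Gamma$. Let $H(z)$ be the
largest $\psi$-weight of a chain with top element $z$. The intervals
$(H(z)-\psi_z,H(z)]$ lie in $(0,1]$, and those of distinct comparable cells are
disjoint. So the cells whose interval contains a uniform point of $(0,1]$ form a
random antichain, with inclusion probabilities $\psi_z$.

Next, choose a row with probability proportional to the square root of its mass.
These square roots sum to at most $\sqrt\lambda$, so the row contains $z$ with
probability at least $\sqrt{\pi_z/\lambda}$. Its cells in the support form a
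chain.

To form $X$, take the random chain or the random row with probability $\frac12$
each, and keep the cells whose first coordinate lies in a uniformly random
residue class modulo $3$. Form $X'$ in the same way from the random antichain and
a random column, using the second coordinate. Both claims follow.\qed
\end{proof}

\subsubsection{Proving Theorem~\ref{thm:strokes}}

Fix any mask system, and let $w_i=\sqrt{m_i}$. Put $L=\lceil\sqrt{\ln n}\rceil$
and $\lambda=\lceil n^{1/L}\rceil$. Pad the image with pixels of mass zero to the
side $n'=\lambda^L\le2^Ln$. Divide it recursively into $\lambda$-by-$\lambda$
grids of squares, so that level $0$ is the whole image and level $L$ consists of
pixels. Ignore squares of mass zero.

Select the square at level $0$. Within each selected square, independently select
a set $X$ of its children by Lemma~\ref{lem:split}, where $\pi$ gives their
relative masses. Two selected pixels first separate into squares that are $j\ge3$
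columns and at most $j$ rows apart. The slope between them is at most
$(j+1)/(j-1)\le2$, so the selected pixels form a horizontal stroke. Using $X'$
throughout gives a vertical stroke instead.

Let $P(Q)$ be the probability that the horizontal process selects the square $Q$,
and let $\alpha(Q)=P(Q)/\sqrt{m(Q)}$. Define $\alpha'(Q)$ in the same way for the
vertical process. For a given pixel, write $\alpha_j$ and $\alpha_j'$ for the
values at its square of level $j$. By Lemma~\ref{lem:split},
\begin{equation}\label{eq:walk}
\alpha_0=\alpha_0'=1,\qquad \alpha_j\alpha_j'\ge36^{-j},\qquad
\min\Big(\frac{\alpha_{j+1}}{\alpha_j},\frac{\alpha_{j+1}'}{\alpha_j'}\Big)
\ge\frac1{6\sqrt\lambda} .
\end{equation}
Let $\eta=6^{-L}\min\{\varepsilon,(\varepsilon/\sqrt{n'})^{1/3}\}$. Call the
pixel \emph{horizontally good} if $\alpha_j\ge\eta$ for all $j<L$ and
$\alpha_L\ge\eta/\varepsilon$. Define \emph{vertically good} using $\alpha'$.

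We claim that every pixel of positive mass is good in at least one direction.
Suppose that the two conditions fail at levels $j$ and $j'$, where by symmetry
$j\le j'$. If $j=L$, then $\alpha_L\alpha_L'<(\eta/\varepsilon)^2\le36^{-L}$,
which contradicts \eqref{eq:walk}. If $j<L$, then $\alpha_j<\eta$ and
$\alpha_{j'}'<\eta/\varepsilon$. By \eqref{eq:walk},
\[
\frac{\eta^3}\varepsilon>\alpha_j^2\alpha_{j'}'
=\alpha_j\cdot\alpha_j\alpha_j'\cdot\frac{\alpha_{j'}'}{\alpha_j'}
\ge36^{-j}(6\sqrt\lambda)^{-j'}\ge\frac{216^{-L}}{\sqrt{n'}} ,
\]
which contradicts the choice of $\eta$. This proves the claim. By symmetry we may
now assume that the horizontally good pixels have mass at least $\frac12$, and we
simply call them good.

Run the horizontal process. If entry $i$ belongs to a pixel $Q$ that is good and
selected, put $v_i=\eta w_i/P(Q)$, which is at most
$\eta/\alpha(Q)\le\varepsilon$. Put $v_i=0$ otherwise. Then $0\le v\le a$ for
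some random $a\in\T_\varepsilon$, and
\begin{equation}\label{eq:signal}
\E\ip wv\ge\eta/2 .
\end{equation}

We next show that $v$ is unlikely to concentrate on any mask. Let $v^j$ be the
conditional mean of $v$ given the selections at levels up to $j$. On a selected
square $Q$ of level $j$, it equals $\eta w_i/P(Q)$ at the entries of good pixels
and vanishes elsewhere. Its norm on $Q$ is therefore at most $1$, since
$\alpha(Q)\ge\eta$ whenever $Q$ contains a good pixel. In particular
$\|v^0\|\le1$. A square selects at most $\lambda$ children, so $v^{j+1}$ has norm
at most $\sqrt\lambda$ on $Q$.

Let $u\ge0$ be a unit vector. Given the selections up to level $j$, the variables
$\ip{u\one_Q}{v^{j+1}}$ are independent over the squares $Q$ of level $j$, and
they lie in $[0,\sqrt\lambda\,\|u\one_Q\|]$. Applying Hoeffding's lemma at each
level gives $\E e^{s\ip u{v-v^0}}\le e^{s^2L\lambda/8}$ for all real $s$. Hence
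\[
\Pr\big(\ip uv>1+s\sqrt{L\lambda}\big)\le e^{-2s^2}\qquad(s\ge0).
\]
Let $Z$ be the largest of $1$ and the ratios
$\ip{w\one_B}{v}/\sqrt{m(B)\ell(B)}$ over the masks of positive mass. Apply the
last bound to $u=w\one_B/\sqrt{m(B)}$, with $s\sqrt{\ell(B)}$ in place of $s$.
For $s\ge1$ we get
\[
\Pr\big(Z>1+s\sqrt{L\lambda}\big)\le\sum_{B\in\B}e^{-2s^2\ell(B)}\le e^{-s^2},
\]
and so $\E Z\le3\sqrt{L\lambda}$.

Since $0\le v\le a$, the definition \eqref{eq:cost} gives
$\ip wv\le Z\cost(a)$. Taking expectations and using \eqref{eq:signal},
\[
\max_{a\in\T_\varepsilon}\cost(a)\ge\frac{\eta}{6\sqrt{L\lambda}}
\ge\beta\,e^{-O(\sqrt{\ln n})} .
\]
The mask system was arbitrary, so this is the required lower bound on
$\kappa(\T_\varepsilon)$.\qed

\end{document}
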